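# Certifiable Feature Importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When predictors are dependent, one would like to split the explained variance into nonnegative shares, credit features that carry the same signal, and attach valid error bounds. We show that leave-one-covariate-out importance, Shapley effects and the latent scores of Disentangled Feature Importance need $e^{\Omega(d)}$ observations for this if the covariate law is unrestricted, even when the $d$ features are binary and $Y=X_1$. We then construct a decomposition that needs only order $(\log d)^2$. It is exact and nonnegative for every joint law of bounded variables, and it equals the Sobol' decomposition under independence. It has finite-sample lower confidence bounds, simultaneous over all groups of features, that require no further assumption. For regression functions of bounded complexity, its total estimation error is of order $(\log d)/\sqrt n$ up to a factor $\log(\sqrt n/\log d)$, whatever the dependence. Conversely, every allocation that keeps a fixed amount of importance on predictive features has minimax error at least of order $\min\{1,(\log d)/\sqrt n\}$. Thus attribution under arbitrary dependence is possible exactly when $n\gg(\log d)^2$, although $n\gg\log d$ suffices for prediction.

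## 1 Introduction

An importance score should describe the population and should be learnable from a sample. Dependence among the features threatens both requirements. Du, Roeder and Wasserman (2025) addressed the first with Disentangled Feature Importance (DFI), which transports the covariates to independent latent coordinates and thereby extends a classical $R^2$ decomposition to nonlinear regression. Their inference theory fixes the dimension and assumes $o_P(n^{-1/4})$ rates for the regression function and the transport kernel. They list high dimension first among the remaining limitations.

Let $\mu(x)=\mathbb E[Y\mid X=x]$, where $X$ has $d$ coordinates, and let $v=\mathbb V(\mu(X))$ be the explained variance. We ask whether $v$ has a decomposition whose shares can be certified when $d\gg n$ and nothing is known about the dependence. We also ask how many observations any such decomposition requires. The construction starts from the example behind DFI.

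**Example 1 (Linear regression with correlated covariates).** Let $\mu(x)=\beta^\top x$ and $\operatorname{Cov}(X)=\Sigma\succ0$. Genizi (1993) writes $v=\sum_jc_j^2$ with $c=\Sigma^{1/2}\beta$. For Gaussian $X$ and unregularized transport, the $c_j^2$ are the latent DFI scores. Let $\beta(\lambda)=(\Sigma+\lambda I)^{-1}\Sigma\beta$ be the population ridge path. Diagonalizing $\Sigma$ gives
$$
c_j=\frac1\pi\int_0^\infty\beta_j(\lambda)\,\lambda^{-1/2}\,d\lambda,
\qquad
v=\sum_{j=1}^d\int_0^\infty\beta_j(\lambda)^2\,d\lambda .
$$
The first identity says that whitening is an integral along a regularization path. The second moves the square inside the integral and gives another exact decomposition, which needs no transport map.

We extend the second identity to arbitrary regression functions and covariate laws.

### 1.1 Motivating applications

**Example 2 (Genomics).** The HIV-1 data analyzed by Du et al. have 832 features and 611 samples, and the conclusions concern groups of features. In such problems the covariate law cannot be estimated nonparametrically. One wants guarantees that do not depend on it and that cover all groups at once.

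**Example 3 (Auditing).** A predictor may have many interchangeable proxies for one attribute. An auditor who selects a group of proxies after seeing the data needs a lower bound on their joint share that remains valid after selection.

### 1.2 Contributions

- **Limits of existing measures.** LOCO, Shapley effects and latent DFI need exponentially many observations. With continuous features, no symmetric decomposition that is invariant under recoding can be certified above the equal split, at any sample size (Proposition 1).
- **An exact decomposition under arbitrary dependence.** Path importance gives a nonnegative share to each set of features. The shares sum to $v$, recover the Sobol' variances across independent blocks, and meet both desiderata of Du et al. (Theorem 2). They are not diluted as $d$ grows (Theorem 3).
- **Assumption-free inference.** The shares have finite-sample simultaneous lower confidence bounds. Their total error obeys an oracle inequality of the kind known for prediction, with no condition on the design (Theorems 4 and 5).
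- **A sharp threshold.** No undiluted allocation can be estimated faster than $(\log d)/\sqrt n$, even in a binary linear model (Theorem 6 and Corollary 7).

### 1.3 Notation

Throughout, $X\in[-1,1]^d$ and $|Y|\le1$. Features may be discrete, continuous or deterministically related, and "every law" means every such law $P$. The empirical law of $n$ independent observations is $P_n$. For $S\subseteq[d]$, put $v_S=\mathbb V(\mathbb E[Y\mid X_S])$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian Orlicz norm and $\Phi$ for the standard normal distribution function. The letter $C$ denotes universal constants that may change between occurrences.

## 2 Feature importance measures

For independent features, the functional ANOVA decomposition splits $v$ into nonnegative Sobol' variances. Its extensions to dependent inputs (Hooker, 2007; Chastaing et al., 2012) impose conditions on the covariate law and can give negative indices. Shapley effects are always nonnegative and sum to $v$ (Owen, 2014; Owen and Prieur, 2017), but they suffer from correlation distortion (Verdinelli and Wasserman, 2024).

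Inference for such quantities usually rests on rates for nuisance estimators (Williamson and Feng, 2020; Du et al., 2025; Whitehouse et al., 2026). Floodgate gives lower bounds for conditional importance when the conditional covariate law is known (Zhang and Janson, 2020). Without such knowledge, conditional independence is untestable (Shah and Peters, 2020).

| Measure | Shares always sum to $v$ | Equals Shapley effects under independence | Sample size to certify $X_1$ in Proposition 1(ii) |
|---|---|---|---|
| LOCO | no | no | $e^{\Omega(d)}$ |
| Shapley effects | yes | yes | $e^{\Omega(d)}$ |
| Latent DFI | no | no | $e^{\Omega(d)}$ |
| Path importance | yes | yes | $O(\log^2d)$ |

*Table 1. Comparison of population importance measures.*

Several ingredients below come from earlier work. Integrating marginal costs along a ray is the principle of Aumann and Shapley (1974). Koltchinskii (2009) studied the $\ell_p$ penalty with $p-1$ of order $1/\log d$, and compared empirical and population solutions under approximate sparsity. Wick products are classical (Giraitis and Surgailis, 1986). Proposition 1 uses a resampling device of Barber (2020). A quadratic cost in the logarithm of the class size is known for replicable agnostic learning (Bun et al., 2023), and Hopkins et al. (2024) relate replicability to isoperimetry. Our lower bound adapts those two ideas to population attribution. To our knowledge, the decomposition, its guarantees and the threshold for feature importance are new.

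### 2.1 LOCO, Shapley value and DFI

The leave-one-covariate-out (LOCO) importance of feature $j$ is $v-v_{[d]\setminus j}$. Its Shapley effect is the mean of $v_{S\cup j}-v_S$, where $S$ is the set of predecessors of $j$ in a uniformly random order.

For DFI, couple $X$ with $Z\sim N(0,I_d)$ by quadratic optimal transport with entropic level $\varepsilon\ge0$, and put $\eta(Z)=\mathbb E[\mu(X)\mid Z]$. The latent score of feature $j$ is $\mathbb E\,\mathbb V(\eta(Z)\mid Z_{-j})$.

### 2.2 Limits of these measures

A statistic $L$ is a *valid lower bound* for a functional $\psi$ if $P^n(L>\psi(P))\le\alpha$ for every law $P$.

**Proposition 1 (Barriers to certification).** Let $d\ge2$.

(i) Suppose $(\psi_1,\dots,\psi_d)$ is equivariant under permutations of the features, is unchanged by Borel bijections of individual features, and satisfies $\sum_j\psi_j\le v$. Shapley effects are an example. If every feature is nonatomic under $P$, then every valid lower bound for $\psi_j$ satisfies $P^n(L>v/d)\le\alpha$. For LOCO, $P^n(L>0)\le\alpha$.

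(ii) Under $P$, let $X$ be uniform on $\{\pm1\}^d$ and let $Y=X_1$. Let $\psi$ be the LOCO, Shapley or latent DFI score of feature 1, so that $\psi(P)$ is positive and does not depend on $d$. Every valid lower bound satisfies
$$
P^n(L>t)\le\alpha+\frac1d+\frac2t\sqrt{\frac{\log(2n^2d)}{d}},\qquad t>0 .
$$

The obstruction in (ii) is a form of correlation distortion.

**Example 4 (Dilution).** Draw $x_1,\dots,x_d$ uniformly from $\{\pm1\}^d$. Let $X$ be uniform on the points $\pm x_i$, and let $Y=X_1$. By Hoeffding's inequality, $\max_{j\ne1}v_{\{j\}}\le4(\log d)/d$ with probability tending to one. Yet by (A.2) below, all three scores of feature 1 tend to zero in probability.

We exclude this behavior by a weak requirement. Let $\mathcal L_d$ be the class of laws with $X\in\{\pm1\}^d$, $Y\in\{\pm1\}$ and $\mu(X)=\beta^\top X$ for some $\|\beta\|_1\le1$. An *allocation* is a Borel map from laws to nonnegative weights $(\sigma_S)_{S\subseteq[d]}$ with sum at most one. Scores for individual features are the case where only singletons receive weight.

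**Definition (Undiluted allocation).** An allocation is *$c$-undiluted*, for $c\in(0,1]$, if every $P\in\mathcal L_d$ with $v\ge1/4$ satisfies
$$
\sum_{S:\ |S|\le1/c,\ v_S\ge c}\sigma_S(P)\ \ge\ c .
$$

For such a law, $v=\sum_j\beta_j\operatorname{Cov}(Y,X_j)$, so some single feature has $v_{\{j\}}\ge1/16$. The definition asks only that some importance stay on small predictive sets. It does not say which ones.

## 3 Path feature importance

### 3.1 A dictionary adapted to dependence

Put $e_i(t)=\cos(\pi i(1-t)/2)$, so that $e_1(\pm1)=\pm1$. An *atom* is a nonzero multi-index $a\in\{0,1,2,\dots\}^d$. Its support is $S(a)$, and $|a|=|S(a)|$. For $T\subseteq S(a)$, write $e_T=\prod_{j\in T}e_{a_j}(X_j)$. The Wick products $W_T$ are defined recursively by $W_\emptyset=1$ and
$$
e_T=\sum_{T'\subseteq T}W_{T'}\,\mathbb E[e_{T\setminus T'}].\tag{1}
$$
For independent features, $W_T$ is the product of the centered factors. Define
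$$
b_a=\prod_{j\in S(a)}\frac1{4a_j},\qquad
g_a=\frac{b_a\,W_{S(a)}}{10^{|a|}\,|a|!},\qquad
K=\lceil\log_2(2d)\rceil,\qquad p=1+\frac1K .
$$
The exponent conjugate to $p$ is $K+1$. Lemma C.1 shows that
$$
\sup_x|g_a(x)|\le b_a,\qquad \sum_a\big(2^{|a|}b_a\big)^{K+1}\le1 .\tag{2}
$$
Hence $f_\theta=\sum_a\theta_ag_a$ converges uniformly for $\theta\in\ell_p$, and $|f_\theta|\le\|\theta\|_p$.

### 3.2 Importance attribution

Let $\Omega(\theta)=\sum_a|\theta_a|^p$ and $R(\theta)=\mathbb V(Y-f_\theta(X))$. For $\lambda>0$, put
$$
\theta(\lambda)=\operatorname*{argmin}_{\theta\in\ell_p}\{R(\theta)+\lambda\Omega(\theta)\},\qquad \Omega_\lambda=\Omega(\theta(\lambda)).
$$
The objective is continuous, coercive and strictly convex on a reflexive space, so the minimizer exists and is unique. The *path importance* of a set $S$ at resolution $\lambda\ge0$ is
$$
\sigma_S^\lambda(P)=\sum_{a:\,S(a)=S}\ \int_\lambda^\infty|\theta_a(s)|^p\,ds .
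$$
Our targets are the full shares $\sigma_S=\sigma_S^0$ and the feature scores $\phi_j=\sum_{S\ni j}\sigma_S/|S|$. They are equivariant under permutations of the features, so duplicates receive equal scores. They depend on the chosen basis. Proposition 1(i) shows that some dependence on the coding of features is unavoidable.

### 3.3 Properties

**Theorem 2 (Exact decomposition).** For every law, the following hold.

(i) $\sigma_S\ge0$ and $\sum_S\sigma_S=\sum_j\phi_j=v$.

(ii) Let $B_1,\dots,B_r$ partition the features into mutually independent blocks, with arbitrary dependence inside each block. Let $\mu=\sum_{I\subseteq[r]}\mu_I$ be the ANOVA decomposition across blocks. For $I\ne\emptyset$, the shares of the sets that meet exactly the blocks in $I$ sum to $\mathbb V(\mu_I)$.

(iii) If $v_{\{j\}}>0$ or $v>v_{[d]\setminus j}$, then $\phi_j>0$.

For independent features, (ii) says that $\sigma_S$ is the Sobol' variance of $S$. Then $\phi_j$ is the Shapley effect (Owen, 2014). Part (ii) also gives zero importance to any independent block on which $\mu$ does not depend, which is the null calibration required by Du et al. Part (iii) gives their second requirement: a predictive feature receives credit even if it is redundant.

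For $A\ge1$, let $\mathcal P_d(A)$ be the class of laws for which $\mu-f_\theta$ is almost surely constant for some $\theta$ with $\Omega(\theta)\le A$. Membership can be checked from $\mu$ alone. Suppose that, for some $B\ge1$,
$$
\mu(x)=\beta_0+\sum_a\beta_a\prod_{j\in S(a)}e_{a_j}(x_j),
\qquad
\sum_a|\beta_a|\,|a|!\prod_j(1+40a_j)\le B .
$$
Then (1) gives a representation with $\|\theta\|_1\le B$, so $P\in\mathcal P_d(B^2)$ for *every* covariate law. This covers sums of smooth low-order interactions with summable norms. Similarly, $\mathcal L_d\subseteq\mathcal P_d(1600)$, because a binary feature is a constant plus 40 times a dictionary element.

**Theorem 3 (No dilution).** Let $P\in\mathcal P_d(A)$.

(i) Suppose $v>0$, and draw $S_1,\dots,S_k$ independently with probabilities $\sigma_S/v$. Then
$$
\mathbb E\big[v-v_{S_1\cup\dots\cup S_k}\big]\le4A/\sqrt k .
$$
Moreover, $\sum_{|S|>s}\sigma_S\le2A\,2^{-s}$ for every integer $s\ge0$.

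(ii) Suppose $v\ge1/4$, and put $c=2^{-13}A^{-2}$. For $0\le\lambda\le1/(32A)$, the allocation $\sigma^\lambda$ gives total weight at least $c$ to sets with $|S|\le1/c$ and $v_S\ge c$.

Thus a few small sets, sampled according to importance, recover almost all of the signal. The number required does not depend on $d$ or on the covariate law.

## 4 Statistical estimation and inference

### 4.1 Estimation at a fixed resolution

A hat denotes the same construction applied to $P_n$, including the expectations in (1).

**Theorem 4 (Uniform estimation).** For every law and every $\lambda\in(0,1]$,
$$
\mathbb E\sum_S|\hat\sigma_S^\lambda-\sigma_S^\lambda|\le\frac{C\log(2d)}{\lambda^2\sqrt n}.
$$

The sum runs over all $2^d$ sets. No sparsity, smoothness or restricted eigenvalue condition is used.

### 4.2 Certification of the full decomposition

Fix $\alpha\in(0,1)$ and a sufficiently large universal constant $C_0$. Put
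$$
\delta=\frac K{\sqrt n},\qquad \rho=\frac{C_0}\alpha\,\delta\log(e+1/\delta).
$$
Let $\hat\lambda$ be the smallest $\lambda\in\{\rho,2\rho,4\rho,\dots\}$ with $\hat\Omega_{\lambda/2}\le\lambda/\rho$. It exists because $\hat\Omega_{\lambda/2}\le2/\lambda$. Define
$$
\tilde\sigma=\hat\sigma^{\hat\lambda},\qquad
\tilde\phi_j=\sum_{S\ni j}\tilde\sigma_S/|S|,\qquad
\hat r=\hat\lambda^2/\rho .
$$

**Theorem 5 (Assumption-free certification).** For all $n$ and $d$ and every law, both of the following hold with probability at least $1-\alpha$.

(i) *Validity.* We have $\sum_S(\tilde\sigma_S-\sigma_S)_+\le\hat r$. In particular,
$$
\sum_{j\in G}\phi_j\ \ge\ \sum_{j\in G}\tilde\phi_j-\hat r\qquad\text{for all }G\subseteq[d].
$$

(ii) *Accuracy.*
$$
\|\tilde\sigma-\sigma\|_1+\hat r\ \le\ C\inf_{\theta\in\ell_p}\Big\{\mathbb V(\mu-f_\theta)+\rho\,(1+\Omega(\theta))^2\Big\}.
$$

On $\mathcal P_d(A)$ the bound in (ii) is $CA^2\rho$, and the procedure does not use $A$. For any fixed law it tends to zero as $n\to\infty$, because the dictionary has dense span. Letting $\alpha\to0$ slowly gives consistency for every law.

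**Remark (Inference near the null).** Part (i) holds at zero and near-zero importance, where Wald intervals degenerate. It is necessarily one-sided: for continuous $X$, the data cannot rule out that $Y$ is a rough deterministic function of $X$ (Barber, 2020).

### 4.3 A lower bound for every allocation

The rate $(\log d)/\sqrt n$ is slower than the familiar $\sqrt{(\log d)/n}$. The next theorem shows that no other undiluted definition of importance avoids this loss.

**Theorem 6 (Cost of attribution).** For each $c\in(0,1]$ there are $c'>0$ and $d_0$ such that, for $d\ge d_0$, every $c$-undiluted allocation $\sigma$ satisfies
$$
\inf_{\check\sigma}\ \sup_{P\in\mathcal L_d}\ \mathbb E\|\check\sigma-\sigma(P)\|_1\ \ge\ c'\min\Big\{1,\frac{\log d}{\sqrt n}\Big\}.
$$
The infimum is over all estimators based on $n$ observations. The bound holds even if the covariate law is known.

**Corollary 7 (Sharp threshold).** Fix a sufficiently small $c>0$ and let $d\to\infty$.

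(i) The smallest minimax $\ell_1$ risk on $\mathcal L_d$ among $c$-undiluted allocations is of exact order $\min\{1,(\log d)/\sqrt n\}$.

(ii) There is an exact, $c$-undiluted decomposition of $v$ that can be estimated in $\ell_1$ uniformly consistently on $\mathcal L_d$ if and only if $n/(\log d)^2\to\infty$.

Theorem 6 gives both lower bounds. For (i), apply Theorems 3(ii) and 4 at a fixed resolution. For (ii), apply Theorems 2, 3(ii) and 5 with $\alpha\to0$ slowly.

By contrast, $\ell_1$-constrained least squares has excess prediction risk $O(\sqrt{(\log d)/n})$ on $\mathcal L_d$ (see Greenshtein and Ritov, 2004). When $\log d\ll n\ll(\log d)^2$, one can therefore learn the regression function but no undiluted attribution of it.

**Remark (Jointly predictive features).** Suppose a score is only required to yield a predictive set after $k$ independent draws. Apply Theorem 6 to the allocation $\sum_{S_1\cup\dots\cup S_k=S}\prod_i\sigma_{S_i}$. This is a $k$-Lipschitz function of $\sigma$ in $\ell_1$, so the same lower bound holds for fixed $k$.

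## 5 Discussion

A nonparametric $R^2$ decomposition can be exact, credit shared signal, and admit valid inference under arbitrary dependence. It suffices to work along a regularization path, where dependence enters only through moments of bounded functions. The cost, $(\log d)^2$ observations, is shared by every undiluted allocation.

The results have limits. For the full decomposition, a factor $\log(\sqrt n/\log d)$ separates the upper and lower bounds, although the threshold is exact. The lower bound concerns $\ell_1$ error, which amounts to accuracy for all groups at once. A single prespecified score may be cheaper.

The constants are conservative, and we report no experiments. We also claim no efficient algorithm. At resolution $\lambda$, interactions up to order about $\log_2(1/\lambda)$ can contribute. Finally, like DFI, path importance attributes predictive signal and does not test conditional independence.

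# Appendix

**Outline.** Appendix A proves the results of Sections 2 and 3. Appendix B proves Theorems 4–6. Appendix C contains three supporting lemmas.

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

Draw $x_1,\dots,x_N$ independently from $P_X$. In part (i), let $Q$ choose a uniform index $i$, set $X=x_i$, and draw $Y$ from $P(\cdot\mid X=x_i)$. In part (ii), let $Q$ set $X=\pm x_i$ with an independent uniform sign, and $Y=X_1$.

With probability at least $1-n^2/N$, a sample of size $n$ from $Q$ uses distinct indices. Given this event, and averaging over the $x_i$, the sample has law $P^n$. Validity under $Q$ therefore gives
$$
P^n(L>t)\le\alpha+n^2/N+\Pr(\psi(Q)>t).\tag{A.1}
$$

**Part (i).** Almost surely, each feature takes $N$ distinct values under $Q$. After recoding, all features are equal, so $\psi_j(Q)\le v(Q)/d$ and LOCO is zero. The law of large numbers gives $v(Q)\to v(P)$. In (A.1), let $N\to\infty$, and then let $t\downarrow v/d$, or $t\downarrow0$ for LOCO.

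**Part (ii).** We claim that
$$
\mathbb E\,\psi(Q)\le2\sqrt{\log(2N)/d}.\tag{A.2}
$$
Markov's inequality and (A.1) with $N=n^2d$ then finish the proof. Let $\psi^{(j)}$ be the score of feature $j$ under $Q$ when the response is $X_j$. By exchangeability, $\mathbb E\psi(Q)=d^{-1}\mathbb E\sum_j\psi^{(j)}$.

For Shapley effects, $\psi^{(j)}$ is the average over orders of $\mathbb E\,\mathbb V(X_j\mid\text{predecessors})$. The variance of a sign is at most its entropy in bits. The chain rule gives $\sum_j\psi^{(j)}\le\log_2(2N)$. Since also $\psi\le1$, (A.2) follows. The LOCO score $\mathbb E\,\mathbb V(X_j\mid X_{-j})$ is smaller still.

For DFI, $T(z)=\mathbb E[X\mid Z=z]$ is the gradient of a convex function, a log-sum-exp if $\varepsilon>0$ and a Brenier potential if $\varepsilon=0$. So $T_j$ is nondecreasing in $z_j$. For nondecreasing $f:\mathbb R\to[-1,1]$ and independent standard normals $G,G'$,
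$$
\mathbb V f(G)\le\mathbb E|f(G)-f(G')|=\int2\Phi(1-\Phi)\,df\le\sqrt{\pi/2}\int\Phi'\,df=\sqrt{\pi/2}\;\mathbb E[Gf(G)].
$$
Here we used $4\Phi(t)(1-\Phi(t))\le e^{-t^2/2}$. Conditioning on $Z_{-j}$ and summing over $j$ gives
$$
\sum_j\psi^{(j)}\le\sqrt{\pi/2}\;\mathbb E\langle X,Z\rangle\le\sqrt{\pi/2}\;\mathbb E\max_i|\langle x_i,Z\rangle|\le\sqrt{\pi d\log(2N)} .
$$
This proves (A.2). ∎

### A.2 Proof of Theorem 2

**Step 1: the path identity.** The function $J(\lambda)=\min_\theta\{R(\theta)+\lambda\Omega(\theta)\}$ is concave, and $\Omega_\lambda$ is a supergradient at $\lambda$. Hence $\Omega_\lambda$ is nonincreasing, and it integrates to the increments of $J$.

Comparison with $\theta=0$ gives $R(\theta(\lambda))\le1$ and $\Omega_\lambda\le1/\lambda$. So $\theta(\lambda)\to0$ and $J(\lambda)\to\mathbb V(Y)$ as $\lambda\to\infty$. Next, $R(\theta)=\mathbb V(Y)-v+\mathbb V(\mu-f_\theta)$, and the dictionary has dense span by Lemma C.1. Thus $J(0+)=\mathbb V(Y)-v$. It follows that $\int_0^\infty\Omega_\lambda\,d\lambda=v$, which proves (i).

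We record two facts for later use. First,
$$
\mathcal E(\lambda):=\min_\theta\{\mathbb V(\mu-f_\theta)+\lambda\Omega(\theta)\}
=\int_0^\lambda\Omega_s\,ds=\|\sigma-\sigma^\lambda\|_1\ \ge\ \lambda\Omega_\lambda .\tag{A.3}
$$
Second, put $w_a=\operatorname{sgn}(\theta_a)|\theta_a|^{1/K}$. The first-order condition at $\theta=\theta(\lambda)$ is
$$
p\lambda w_a=-\partial_aR(\theta)=2\operatorname{Cov}(Y-f_\theta,g_a).\tag{A.4}
$$

**Step 2: independent blocks.** Suppose $S(a)$ meets exactly the blocks in $I$. By Lemma C.1, $g_a$ is a product of mean-zero functions of those blocks, so it lies in the ANOVA subspace indexed by $I$. Let $\theta_I$ collect the coefficients of such atoms. By orthogonality, the objective equals a constant plus
$$
\sum_{I\neq\emptyset}\{\mathbb V(\mu_I-f_{\theta_I})+\lambda\Omega(\theta_I)\}.
$$
The problem separates over $I$. Each approximation error has infimum zero, because their sum does. Step 1 applied to each summand proves (ii).

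**Step 3: sensitivity.** If $v_{\{j\}}>0$, then $\operatorname{Cov}(Y,g_a)\ne0$ for some $a$ with $S(a)=\{j\}$. Since $f_{\theta(\lambda)}\to0$ uniformly as $\lambda\to\infty$, (A.4) gives $\theta_a(\lambda)\ne0$ for all large $\lambda$. So $\phi_j>0$.

If $\phi_j=0$, then $f_{\theta(\lambda)}$ is a function of $X_{-j}$ for almost every $\lambda$. Since $\mathbb V(\mu-f_{\theta(\lambda)})\le\mathcal E(\lambda)\to0$ as $\lambda\to0$, we get $v=v_{[d]\setminus j}$. ∎

### A.3 Proof of Theorem 3

For $P\in\mathcal P_d(A)$,
$$
\mathbb V(\mu-f_{\theta(\lambda)})+\lambda\Omega_\lambda\le\lambda A .\tag{A.5}
$$

**Step 1: sampling.** We use Maurey's sampling argument. Put $s_a=\int_0^\infty|\theta_a(t)|^p\,dt$ and $\bar\theta=\lambda^{-1}\int_\lambda^{2\lambda}\theta(t)\,dt$. Jensen's inequality and (A.5) give
$$
s_a\ge\lambda|\bar\theta_a|^p,\qquad\Omega(\bar\theta)\le A,\qquad\mathbb V(\mu-f_{\bar\theta})\le2\lambda A .
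$$
Draw atoms $a^1,\dots,a^k$ independently with probabilities $s_a/v$. Their supports have the law of $S_1,\dots,S_k$. The function
$$
f=\frac1k\sum_{i=1}^k\frac{v\,\bar\theta_{a^i}}{s_{a^i}}\,g_{a^i}
$$
depends only on the selected features, and its mean over the draws is $f_{\bar\theta}$. Hence
$$
\mathbb E\,\mathbb V(\mu-f)\le2\lambda A+\frac1{k\lambda}\sum_{a:\,\bar\theta_a\ne0}|\bar\theta_a|^{2-p}b_a^2\le2\lambda A+\frac{2A}{k\lambda}.
$$
The last step uses (2) and $w^{K-1}b^2\le w^{K+1}+b^{K+1}$ with $w=|\bar\theta_a|^{1/K}$. Take $\lambda=k^{-1/2}$.

**Step 2: set sizes.** By (A.4), $|w_a|\le2b_a/\lambda$. Together with (2) and (A.5), this gives
$$
\sum_{|a|>s}|\theta_a(\lambda)|^p\le\min\{A,(2^{-s}/\lambda)^{K+1}\}.
$$
The integral over $\lambda$ is at most $A2^{-s}+2^{-s}/K$. This completes (i).

**Step 3: predictive sets.** Put $h=1/(16A)$ and
$$
\mathcal G=\{a:\ |\operatorname{Cov}(Y,g_a)|\ge h\,2^{|a|}b_a\}.
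$$
Since $|\operatorname{Cov}(Y,g_a)|\le b_a\sqrt{v_{S(a)}}\le b_a$, every $a\in\mathcal G$ has $v_{S(a)}\ge h^2\ge c$ and $|a|\le1/h\le1/c$.

Let $t\le h$ and $\theta=\theta(t)$. By (A.5), $\operatorname{Cov}(Y,f_\theta)\ge v-\sqrt v/4\ge1/8$. By Hölder's inequality and (2), atoms outside $\mathcal G$ contribute at most $h\|\theta\|_p\le1/16$ to this covariance. Therefore
$$
\|\theta_{\mathcal G}\|_p\ge\sum_{a\in\mathcal G}|\theta_a|b_a\ge\frac1{16},
\qquad\text{so}\qquad
\sum_{a\in\mathcal G}|\theta_a|^p\ge\frac1{256}.
$$
Integrating over $t\in[h/2,h]$ gives weight at least $h/512\ge c$. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 4

For $\lambda>0$, put
$$
D(\lambda)=\sum_a\big||\hat\theta_a(\lambda)|^p-|\theta_a(\lambda)|^p\big|,\qquad
\tau_\lambda=\min\{1,1/\lambda\},\qquad
\gamma_\lambda=\frac{\delta(1+\Omega_\lambda)}{\min\{\lambda,1\}} .
$$
We prove the key estimate
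$$
\mathbb E\,D(\lambda)\le C\gamma_\lambda(\Omega_\lambda+\tau_\lambda^2)\qquad\text{whenever }\gamma_\lambda\le1 .\tag{B.1}
$$
In Steps 1–3, $\lambda$ is fixed and omitted from $\theta,\hat\theta,\tau,\gamma$.

**Step 1: noise at the population solution.** Put
$$
y_a=\frac2{p\lambda}\{\partial_aR(\theta)-\partial_a\hat R(\theta)\}.
$$
The vector $\theta$ is deterministic. Lemma C.2 and the triangle inequality give
$$
\|y_a\|_{\psi_2}\le\frac{Cb_a}{\lambda\sqrt n}\Big(1+\sum_{a'}b_{a'}|\theta_{a'}|\Big)\le\frac{Cb_a(1+\Omega_\lambda)}{\lambda\sqrt n}.\tag{B.2}
$$
Subtract (A.4) from its empirical version and pair with $\hat\theta-\theta$. Since $\nabla\hat R$ is monotone,
$$
2\langle\hat w-w,\hat\theta-\theta\rangle\le\langle y,\hat\theta-\theta\rangle .
$$
Equivalently,
$$
\langle\hat w-w,\hat\theta-\theta\rangle\le\sum_a\{y_a-(\hat w_a-w_a)\}(\hat\theta_a-\theta_a).
$$
The differences $\hat\theta_a-\theta_a$ and $\hat w_a-w_a$ have the same sign. So a summand is nonpositive unless $\hat w_a-w_a$ lies between $0$ and $y_a$. In that case, apply the mean value theorem to $\theta_a=\operatorname{sgn}(w_a)|w_a|^K$. We obtain
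$$
\langle\hat w-w,\hat\theta-\theta\rangle\le K\sum_ay_a^2\,(|w_a|+|y_a|)^{K-1}.\tag{B.3}
$$
The right side no longer involves the empirical solution.

**Step 2: square roots of the shares.** Put $u_a=\operatorname{sgn}(w_a)|w_a|^{(K+1)/2}$, so that $u_a^2=|\theta_a|^p$. By Cauchy–Schwarz,
$$
(\hat u_a-u_a)^2=\Big(\frac{K+1}2\int_{w_a}^{\hat w_a}|t|^{(K-1)/2}dt\Big)^2
\le\frac{(K+1)^2}{4K}(\hat w_a-w_a)(\hat\theta_a-\theta_a).
$$
The constant is at most $K$. Set $M_a=\max\{|w_a|,\tau b_a\}$ and $z_a=K|y_a|/(\tau b_a)$. Then (B.3) gives
$$
\|\hat u-u\|_2^2\le\sum_aM_a^{K+1}\Big(\frac{K|y_a|}{M_a}\Big)^2\Big(1+\frac{|y_a|}{M_a}\Big)^{K-1}\le\sum_aM_a^{K+1}z_a^2e^{z_a}.
$$

**Step 3: expectation.** Since $\lambda\tau=\min\{\lambda,1\}$, (B.2) gives $\|z_a\|_{\psi_2}\le C\gamma$. For $\gamma\le1$, it follows that $\mathbb E[z_a^2e^{z_a}]\le C\gamma^2$. The weights $M_a$ are deterministic, and $\sum_aM_a^{K+1}\le\Omega_\lambda+\tau^2$ by (2). Therefore
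$$
\mathbb E\|\hat u-u\|_2^2\le C\gamma^2(\Omega_\lambda+\tau^2).
$$
Since $D(\lambda)\le2\Omega_\lambda^{1/2}\|\hat u-u\|_2+\|\hat u-u\|_2^2$, this proves (B.1).

**Step 4: integration.** For $\lambda\le1$ and $s\ge\lambda$, we have $\Omega_s\le1/\lambda$, so $\gamma_s\le2\delta/\lambda^2$. If $2\delta/\lambda^2\le1$, then
$$
\mathbb E\|\hat\sigma^\lambda-\sigma^\lambda\|_1\le\int_\lambda^\infty\mathbb E D(s)\,ds\le\frac{C\delta}{\lambda^2}\int_0^\infty(\Omega_s+\tau_s^2)\,ds\le\frac{3C\delta}{\lambda^2}.
$$
Otherwise the trivial bound $\|\hat\sigma^\lambda-\sigma^\lambda\|_1\le2$ suffices. ∎

### B.2 Proof of Theorem 5

**Step 1: a single good event.** Define
$$
H=\int_{\{\lambda:\ \gamma_\lambda\le1\}}\frac{D(\lambda)}{(1+\Omega_\lambda)^2}\,d\lambda .
$$
The domain is deterministic and is contained in $[\delta,\infty)$. By (B.1),
$$
\mathbb EH\le C\delta\Big\{\int_{\min\{\delta,1\}}^1\frac{d\lambda}\lambda+\int_1^\infty(\Omega_\lambda+\lambda^{-2})\,d\lambda\Big\}\le C\delta\log(e+1/\delta).
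$$
Lemma C.2 provides a variable $\Delta$ with $\mathbb E\Delta\le C\delta$ such that
$$
|\hat R(\theta)-R(\theta)|\le(1+\Omega(\theta))^2\Delta\qquad\text{for all }\theta .
$$
Choose $C_0\ge5$ large enough. By Markov's inequality, $\max\{H,\Delta\}\le\rho/25$ with probability at least $1-\alpha$. We work on this event.

**Step 2: comparing complexities.** Let $\lambda\ge\rho$ and $B=\lambda/\rho$. We claim that
$$
\hat\Omega_{\lambda/2}\le B\ \Longrightarrow\ \Omega_\lambda\le4B,
\qquad\qquad
\Omega_{\lambda/2}\le B\ \Longrightarrow\ \hat\Omega_\lambda\le4B .\tag{B.4}
$$
Suppose the first implication fails, and put $\theta^0=\hat\theta(\lambda/2)$. The segment from $\theta^0$ to $\theta(\lambda)$ contains a point $\theta^1$ with $\Omega(\theta^1)=4B$. Convexity of the population objective and optimality of $\theta^0$ give, respectively,
$$
R(\theta^1)+\lambda\Omega(\theta^1)\le R(\theta^0)+\lambda\Omega(\theta^0),
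$$
$$
\hat R(\theta^0)+\tfrac\lambda2\Omega(\theta^0)\le\hat R(\theta^1)+\tfrac\lambda2\Omega(\theta^1).
$$
Adding these yields
$$
\tfrac32\lambda B\le\{(1+4B)^2+(1+B)^2\}\Delta\le\tfrac{29}{25}\lambda B,
$$
a contradiction. Exchanging $R$ and $\hat R$ proves the second implication.

**Step 3: validity.** Put $\hat B=\hat\lambda/\rho\ge1$. If $\hat\lambda\ge1$, then $\hat r\ge1$. In that case (i) is trivial, and $\|\tilde\sigma-\sigma\|_1\le2\hat r$.

Suppose $\hat\lambda<1$. By (B.4), every $s\ge\hat\lambda$ has $1+\Omega_s\le5\hat B$, and hence $\gamma_s\le5\delta/\rho\le1$. Therefore
$$
\|\tilde\sigma-\sigma^{\hat\lambda}\|_1\le\int_{\hat\lambda}^\infty D(s)\,ds\le25\hat B^2H\le\hat r .
$$
Since $\sigma^{\hat\lambda}\le\sigma$ coordinatewise, the first claim of (i) follows. The second follows because $\sum_{j\in G}\phi_j=\sum_S\sigma_S|S\cap G|/|S|$, with coefficients in $[0,1]$.

In both cases, (A.3) gives
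$$
\|\tilde\sigma-\sigma\|_1\le2\hat r+\mathcal E(\hat\lambda).\tag{B.5}
$$

**Step 4: accuracy.** Fix $\theta$. Put $q=\mathbb V(\mu-f_\theta)$ and $\lambda_1=\rho(1+\Omega(\theta))+\sqrt{\rho q}$. Then
$$
\mathcal E(\lambda_1)\le q+\lambda_1\Omega(\theta)\le\lambda_1^2/\rho ,
$$
so $\Omega_{\lambda_1}\le\lambda_1/\rho$ by (A.3). The second implication of (B.4), at $\lambda=2\lambda_1$, gives $\hat\Omega_{2\lambda_1}\le8\lambda_1/\rho$.

Thus every $\lambda\ge8\lambda_1$ satisfies the stopping rule, and $\hat\lambda\le16\lambda_1$. It follows that $\hat r\le256\lambda_1^2/\rho$. By monotonicity and concavity, $\mathcal E(\hat\lambda)\le16\mathcal E(\lambda_1)\le16\lambda_1^2/\rho$. Finally, $\lambda_1^2/\rho\le2q+2\rho(1+\Omega(\theta))^2$. Substituting in (B.5) proves (ii). ∎

### B.3 Proof of Theorem 6

Put $m=\lfloor\log_2d\rfloor$, which we take large in terms of $c$. The minimax risk is nonincreasing in $n$. It therefore suffices to prove a lower bound of order $m/\sqrt n$ for $n\ge m^2$. Below, $c_1,c_2>0$ depend only on $c$.

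**Step 1: the family.** Let $U$ be uniform on $[m]$. Take one feature $X_h=h(U)$ for each map $h:[m]\to\{\pm1\}$, and make any remaining features constant. For $\zeta\in\mathbb R^m$, let
$$
Y=\operatorname{sgn}(\zeta_U+G),
$$
where $G$ is an independent standard normal.

The vector $X$ determines $U$, so $\mu(X)=\pi_U$ with $\pi_u=2\Phi(\zeta_u)-1$. The vector $\pi\in[-1,1]^m$ is a convex combination of sign vectors. Hence the law $P_\zeta$ belongs to $\mathcal L_d$. Its covariate law does not depend on $\zeta$.

Give $\zeta$ the prior $N(0,I_m)$, and write $\sigma(\zeta)=\sigma(P_\zeta)$. The $\pi_u$ are independent and uniform on $[-1,1]$. So $v\to1/3$ in probability, and $\Pr(v\ge1/4)\ge1/2$.

**Step 2: a fixed small set is rarely predictive.** Let $|S|\le1/c$. We have $\sqrt{v_S}=\|\Pi_S\pi\|_2/\sqrt m$, where $\Pi_S$ is the orthogonal projection of $\mathbb R^m$ onto the centered functions of $X_S$. Its rank is at most $2^{1/c}$.

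Thus $\sqrt{v_S}$ is an $m^{-1/2}$-Lipschitz function of $\zeta$, with mean at most $(2^{1/c}/m)^{1/2}\le\sqrt c/4$. Gaussian concentration gives
$$
\Pr\big(\sqrt{v_S}>\sqrt c/2\big)\le e^{-cm/32}\le1-\Phi(\sqrt{cm}/5).\tag{B.6}
$$
Let $\chi_S$ be $2\sqrt{v_S/c}-1$ clipped to $[0,1]$, and put $\chi_S=0$ when $|S|>1/c$. Each $\chi_S$ is $2/\sqrt{cm}$-Lipschitz in $\zeta$. Define $F_S=\sigma_S\chi_S$. Since $\sigma$ is undiluted,
$$
\sum_S\mathbb EF_S(\zeta)\ge c/2 .\tag{B.7}
$$

**Step 3: two posterior draws.** Let an estimator have maximal risk $r$, and put $k=\lceil2n/m\rceil$. Consider the experiment that observes $k$ independent $N(\zeta_u,1)$ variables for each $u$, together with independent labels $U_1,\dots,U_n$.

This experiment can simulate the original sample unless some label occurs more than $k$ times. By Chernoff's bound, that has probability at most $\kappa=me^{-n/(3m)}$. Returning zero in that case gives an estimator with risk at most $r+\kappa$.

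Draw $\zeta'$ from the posterior in this experiment, independently of $\zeta$ given the data. Then $\zeta$ and $\zeta'$ are jointly Gaussian, each is standard, and their cross-covariance is $\varrho I_m$ with $\varrho=k/(k+1)$. The triangle inequality through the estimator gives
$$
\mathbb E\|\sigma(\zeta)-\sigma(\zeta')\|_1\le2(r+\kappa).
$$
Also, $\mathbb E\|\zeta-\zeta'\|_2^2=2m/(k+1)$. Using $\sum_S\sigma_S\le1$ and the Lipschitz bound on $\chi_S$, we obtain
$$
\sum_S\mathbb E|F_S(\zeta)-F_S(\zeta')|\le2(r+\kappa)+\sqrt{\frac8{c(k+1)}} .\tag{B.8}
$$

**Step 4: isoperimetry.** For $t>0$, the set $\{F_S>t\}$ lies in the event of (B.6). Apply Lemma C.3 to it with $s_0=\sqrt{cm}/5$, and integrate over $t$. Since $1-\varrho^2\ge1/(k+1)$ and $m\le k+1$,
$$
\mathbb E|F_S(\zeta)-F_S(\zeta')|\ge c_1\sqrt{\frac m{k+1}}\ \mathbb EF_S(\zeta).
$$
Sum over $S$ and use (B.7), (B.8) and $k+1\le4n/m$. For large $m$,
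$$
2(r+\kappa)\ge\frac{c_1c\sqrt m/2-\sqrt{8/c}}{\sqrt{k+1}}\ge\frac{c_2\,m}{\sqrt n}.
$$
Since $n\ge m^2$, we have $\kappa\le(m/\sqrt n)\sqrt n\,e^{-\sqrt n/3}$, which is at most $c_2m/(4\sqrt n)$ for large $m$. Therefore $r\ge c_2m/(4\sqrt n)$. ∎

## C Supporting lemmas

**Lemma C.1 (Dictionary).** For every law:

(i) The bounds (2) hold, and $\big\|\sup_x|\hat g_a(x)-g_a(x)|\big\|_{\psi_2}\le Cb_a/\sqrt n$.

(ii) The constants and the $g_a$ span a dense subspace of $L_2(P_X)$.

(iii) $\mathbb EW_T=0$ for $T\ne\emptyset$. If $B_1,\dots,B_r$ partition the features into independent blocks, then $W_T=\prod_iW_{T\cap B_i}$.

*Proof.* Fix $a$. For functions on subsets of $S(a)$, write
$$
(f*g)(T)=\sum_{T'\subseteq T}f(T')\,g(T\setminus T').
$$
This product is commutative and associative, and its unit $\iota$ is the indicator of $\emptyset$. Put $M(T)=\mathbb Ee_T$. Then (1) reads $e=W*M$, so $W=e*M^{-1}$, where $M^{-1}=\sum_{k\ge0}(\iota-M)^{*k}$ is a finite sum.

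Say that a series $F(t)=\sum_sF_st^s/s!$ *majorizes* $f$ if $|f(T)|\le F_{|T|}$ for all $T$. Majorants multiply under $*$. Both $e$ and $M$ are majorized by $\exp(t)$, and $\iota-M$ by $\exp(t)-1$. So $W$ is majorized by
$$
F(t)=\frac{\exp(t)}{2-\exp(t)} .
$$
Since $F(1/2)<5$, we have $F_s\le5\cdot2^ss!\le10^ss!$ for $s\ge1$. This gives $|g_a|\le b_a$. Next, $\sum_{i\ge1}(2i)^{-(K+1)}\le2^{-K}\le1/(2d)$, so
$$
\sum_a(2^{|a|}b_a)^{K+1}\le\big(1+1/(2d)\big)^d-1\le1 .
$$

For the empirical dictionary,
$$
\hat W-W=e*\hat M^{-1}*(M-\hat M)*M^{-1}.
$$
Hence $\sup_x|\hat W_{S(a)}-W_{S(a)}|\le\sum_T\omega_T|\hat M(T)-M(T)|$ for deterministic $\omega_T\ge0$. Their sum is at most the coefficient of $t^{|a|}/|a|!$ in $F^2$, which is at most $25\cdot2^{|a|}|a|!$. Hoeffding's inequality gives $\|\hat M(T)-M(T)\|_{\psi_2}\le C/\sqrt n$. This proves (i).

By (1), the span in (ii) contains all products of the cosines. These have dense span in $C([-1,1]^d)$ by the Stone–Weierstrass theorem.

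For (iii), $\mathbb EW=M*M^{-1}=\iota$. With independent blocks, both $e$ and $M$ are the $*$-products of their restrictions to subsets of each block. The same then holds for $W=e*M^{-1}$. ∎

**Lemma C.2 (Covariances).** Put $g_0=Y$ and $b_0=1$. Let $\Gamma_{aa'}=\operatorname{Cov}(g_a,g_{a'})$, with the index $0$ allowed, and let $\Delta$ be the entrywise $\ell_{K+1}$ norm of $\hat\Gamma-\Gamma$. Then
$$
\|\hat\Gamma_{aa'}-\Gamma_{aa'}\|_{\psi_2}\le\frac{Cb_ab_{a'}}{\sqrt n},\qquad
\mathbb E\Delta\le C\sqrt{\frac Kn},\qquad
|\hat R(\theta)-R(\theta)|\le(1+\Omega(\theta))^2\Delta .
$$

*Proof.* Replacing $\hat g$ by $g$ changes the empirical covariance by at most
$$
b_{a'}\sup|\hat g_a-g_a|+b_a\sup|\hat g_{a'}-g_{a'}|,
$$
which Lemma C.1 controls. Hoeffding's inequality for the averages of $g_a$, $g_{a'}$ and $g_ag_{a'}$ controls the remaining error. This proves the first bound.

The moment bound for sub-Gaussian variables and (2) give
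$$
\mathbb E\Delta^{K+1}\le\big(C\sqrt{K/n}\big)^{K+1}\Big(1+\sum_{a\ne0}b_a^{K+1}\Big)^2\le4\big(C\sqrt{K/n}\big)^{K+1},
$$
which proves the second.

Finally, $R(\theta)$ is the quadratic form of $\Gamma$ at $(-1,\theta)$. By Hölder's inequality, $|\hat R(\theta)-R(\theta)|\le(1+\Omega(\theta))^{2/p}\Delta$. ∎

**Lemma C.3 (Small Gaussian sets).** Let $\zeta,\zeta'$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $\varrho I_m$, where $0\le\varrho<1$. If a Borel set $E$ has $\Pr(\zeta\in E)\le1-\Phi(s_0)$ with $s_0\ge1$, then
$$
\Pr(\zeta\in E,\ \zeta'\notin E)\ge e^{-3/2}\,\Phi(-1)\,\min\big\{1,s_0\sqrt{1-\varrho^2}\big\}\,\Pr(\zeta\in E).
$$

*Proof.* Borell's (1985) theorem states that, among Borel sets of a given Gaussian measure, half-spaces maximize $\Pr(\zeta\in E,\zeta'\in E)$. We may assume $\Pr(\zeta\in E)=1-\Phi(s)$ with $s_0\le s<\infty$. The left side is then at least
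$$
\Pr\big(G>s,\ \varrho G+\sqrt{1-\varrho^2}\,G'\le s\big)
$$
for independent standard normals $G,G'$.

Put $h=\min\{\sqrt{1-\varrho^2},1/s\}$. This event contains $\{s<G<s+h,\ G'<-1\}$. Moreover,
$$
\Pr(s<G<s+h)\ge h\,\Phi'(s+h)\ge e^{-3/2}h\,\Phi'(s)\ge e^{-3/2}hs\,(1-\Phi(s)).
$$
Since $hs\ge\min\{1,s_0\sqrt{1-\varrho^2}\}$, the claim follows. ∎

## References

Aumann, R. J. and Shapley, L. S. (1974). *Values of Non-Atomic Games*. Princeton University Press.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 70.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. and Sorrell, J. (2023). Stability is stable: connections between replicability, privacy, and adaptive generalization. *STOC*.

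Chastaing, G., Gamboa, F. and Prieur, C. (2012). Generalized Hoeffding–Sobol decomposition for dependent variables: application to sensitivity analysis. *Electronic Journal of Statistics* 6.

Du, J.-H., Roeder, K. and Wasserman, L. (2025). Disentangled feature importance. arXiv:2507.00260.

Genizi, A. (1993). Decomposition of $R^2$ in multiple regression with correlated regressors. *Statistica Sinica* 3.

Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*. Birkhäuser.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10.

Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *Journal of Computational and Graphical Statistics* 16.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. and Ye, C. (2024). Replicability in high dimensional statistics. *FOCS*.

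Koltchinskii, V. (2009). Sparsity in penalized empirical risk minimization. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45.

Owen, A. B. (2014). Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification* 2.

Owen, A. B. and Prieur, C. (2017). On Shapley value for measuring importance of dependent inputs. *SIAM/ASA Journal on Uncertainty Quantification* 5.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Verdinelli, I. and Wasserman, L. (2024). Feature importance: a closer look at Shapley values and LOCO. *Statistical Science* 39.

Whitehouse, J., Sawarni, A. and Syrgkanis, V. (2026). Statistical inference and learning for Shapley additive explanations (SHAP). arXiv:2602.10532.

Williamson, B. D. and Feng, J. (2020). Efficient nonparametric statistical inference on population feature importance using Shapley values. *ICML*.

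Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.
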